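# Learning from Linked Aggregate Observations: A Sharp Identifiability Threshold for Complete Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning from aggregate observations*, one sees a function $T$ of the hidden targets of $m$ independent instances and wants the conditional distribution $p(Z\mid X)$ of a single target. Maximum likelihood is consistent only up to observational equivalence. We determine the equivalence class when observations are *linked*, meaning that $T$ is evaluated on overlapping groups of instances. We assume that the features are *complete* for the target, which is a full-rank condition, and that $T$ *separates* targets, as the standard aggregate functions do. Then linked sets of $3m-2$ instances determine both $p(Z\mid X)$ and $T$ up to renaming and splitting labels. Neither assumption is imposed on competing models. For every $m\ge2$, sets of $3m-3$ instances can fail. For finite-valued $T$ the identification is stable, and it is Lipschitz stable when there are finitely many true classes. For regression via rank observation, rankings of four instances determine every complete model up to a monotone transformation. Rankings of three do not, even for Gaussian noise and a bounded regression function. For rankings of four we also prove an explicit error bound that does not require completeness.

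## 1 Introduction

Individual labels are often private, expensive or impossible to measure, while comparisons and summaries of several labels are available. Zhang et al. (2020) put such data into one framework and showed that maximum likelihood is *consistent up to an equivalence relation*. The value of this guarantee depends on the size of the equivalence class. Ideally, equivalent models would differ only in the names of their labels.

In classification, the class can be much larger. Zhang et al. showed that pairwise similarities are invariant under orthogonal transformations of the posterior, and gave a family of models that triplet comparisons cannot distinguish. Later work obtained unbiased risk rewritings (Wei et al., 2023), learnability conditions for realizable labels (Wang et al., 2023), identifiability from similarities for sufficiently scattered posteriors (Nguyen et al., 2023), and optimal rates for label proportions (Applebaum et al., 2025).

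In regression, Zhang et al. proved that rank observations determine the regression function up to a constant. That result compares models that all have Gaussian noise of the same variance. Classical results on unknown noise still assume a location family (Yellott, 1977). They do not say what rankings determine when the conditional distribution is unrestricted.

Related questions arise for latent variable models. Three conditionally independent views identify a latent variable among models that obey size or rank restrictions (Kruskal, 1977; Hu and Schennach, 2008; Allman et al., 2009). Allman et al. (2011) and Jochmans (2024) use overlapping edges in this way to identify finite block models from small networks. Closest to our aim, Vandermeulen and Scott (2019) rule out *all* competing mixtures. For linearly independent components this takes four views, and three do not suffice. A recent preprint (*Overlap Matching*, 2026) likewise uses two pairs of views under a spanning condition. In combinatorics, the analogous property is finite forcibility (Lovász and Sós, 2008; Král' and Pikhurko, 2013).

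The goal of this paper is to find how much aggregate information reduces the equivalence class to relabelings. We allow the label space, the noise and the aggregate function all to be unknown.

We make three contributions. Firstly, for complete and separating models, we show that the joint laws of three observations at a time suffice, on $3m-2$ instances. Both numbers are optimal in the worst case (Theorems 6 and 7). The usual fourth-moment argument would call for four observations on $4m-3$ instances. We avoid it by using the fact that $T$ is deterministic. Next, we prove stability for finite-valued $T$. With finitely many true classes, this gives parametric rates for maximum likelihood without knowing their number (Theorem 8). Finally, we show that the threshold for regression via rank observation is exactly four for every complete, locally smooth model. We also bound the error by an observable quantity when completeness fails (Theorems 9 and 10).

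## 2 Problem setting

### 2.1 Notation

All spaces are standard Borel, and $[\cdot]$ is the Iverson bracket. Fix the law $\nu$ of the feature vector $X\in\mathcal X$, an observation space $\mathcal Y$ and an arity $m\ge2$. A *model* $M=(\mathcal Z,T,p)$ consists of a target space, a measurable aggregate function $T:\mathcal Z^m\to\mathcal Y$ and a conditional distribution $p(Z\mid X)$. The pairs $(X_i,Z_i)$ are i.i.d., and $\mu$ is the law of $Z$. Primes refer to a second model $M'$.

Let $\bar T(z_{1:m})$ list the values of $T$ on all orderings of its arguments. For a set $S$ of $m$ indices, the *observation* on $S$ is $Y_S=\bar T(Z_S)$. For symmetric $T$, differences, and ranks without ties, this is equivalent to one value of $T$.

A *linked set* of size $K$ consists of $X_{1:K}$ and the observations $Y_S$ for all $S\subseteq\{1,\dots,K\}$ of size $m$. We write $P_K^M$ for its law. For rank observation it is a ranking of $K$ instances, and for similarity it is a partition.

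### 2.2 Assumptions

The following conditions concern the true model only.

**Assumption 1 (Completeness).** If $h\in L^2(\mu)$ and $\mathbb E[h(Z)\mid X]=0$, then $h=0$.

For finitely many classes, this says that the functions $p(z\mid\cdot)$ of the classes that occur are linearly independent. It requires no confidently labeled instances. For continuous targets it is the standard condition of nonparametric instrumental regression (Newey and Powell, 2003).

**Assumption 2 (Separation).** If $h\in L^2(\mu)$ and $\mathbb E[h(Z_1)\mid \bar T(Z_{1:m}),Z_{2:m}]=0$, then $h=0$.

Informally, the distribution of one target could be recovered from the observation if the other targets were known.

### 2.3 Aggregate function

Table 1 contains every type of aggregate observation tabulated by Zhang et al. (2020).

**Table 1: Separating aggregate functions.**

| Task | Observation | $m$ | $3m-2$ |
|---|---|---|---|
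| Classification, $\mathcal Z$ countable | similarity $[z_1=z_2]$ | 2 | 4 |
| | triplet $[d(z_1,z_2)<d(z_1,z_3)]$, where $d(z,z)<d(z,\tilde z)$ for $\tilde z\ne z$ | 3 | 7 |
| | multiple instance, label proportions | any | $3m-2$ |
| Regression, $\mathcal Z=\mathbb R$ | difference, rank $[z_1>z_2]$ | 2 | 4 |
| | mean, sum, min, max, uncoupled data | any | $3m-2$ |

**Proposition 3.** *Every function in Table 1 satisfies Assumption 2 for every $\mu$.*

All proofs are in Appendix A.

## 3 Proposed method

A linked set is itself an aggregate observation of $Z_{1:K}$, so the likelihood method of Zhang et al. applies to it. Let $\mathcal Y$ be finite. Given $N$ independent linked sets and a model class $\mathcal M$, let

$$\widehat M_N\in\arg\max_{M'\in\mathcal M}\ \sum_{i=1}^N\log p\big(y^{(i)}\mid x^{(i)}_{1:K};M'\big).$$

We assume that the maximum is attained. Members of $\mathcal M$ may have different target spaces and aggregate functions.

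Let $H_K(M,M')$ be the $L^2$ distance between the square roots of the densities of $P_K^M$ and $P_K^{M'}$. Let $\mathcal N$ be the least number of functions of integral at most $1+1/N$ such that every density in the class lies below one of them. The next bound is standard (cf. Wong and Shen, 1995).

**Proposition 4.** *If $M\in\mathcal M$, then with probability at least $1-\alpha$,*

$$H_K(M,\widehat M_N)\le2\sqrt{\frac{1+\log(\mathcal N/\alpha)}{N}}.$$

It remains to turn closeness of linked sets into closeness of models. Flexible classes contain incomplete and over-parameterized members, so we cannot assume that $\widehat M_N$ satisfies Assumptions 1 and 2.

## 4 Consistency of learning from linked observations

Some ambiguity cannot be removed by any amount of linking.

**Definition 5 (Refinement).** $M'$ *refines* $M$ if there is a measurable $\pi:\mathcal Z'\to\mathcal Z$ such that $(X,\pi(Z'))$ has the law of $(X,Z)$ and

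$$T'(Z'_{1:m})=T(\pi(Z'_1),\dots,\pi(Z'_m))\quad\text{a.s.}$$

A refinement renames labels and may split them into parts that no observation distinguishes. We abbreviate the right-hand side to $T\circ\pi$.

Let $\Delta(M,M')$ be the largest total variation distance between the two laws of $(X_{1:3m-2},Y_{S_1},Y_{S_2},Y_{S_3})$, over $m$-element sets $S_1,S_2,S_3\subseteq\{1,\dots,3m-2\}$. Then $\Delta\le H_{3m-2}$.

**Theorem 6 (Identification up to refinement).** *Let $M$ satisfy Assumptions 1 and 2, and let $M'$ be any model. The following are equivalent:*

*(A) $\Delta(M,M')=0$;*

*(B) $P_K^M=P_K^{M'}$ for $K=3m-2$;*

*(C) $P_K^M=P_K^{M'}$ for all $K$;*

*(D) $M'$ refines $M$.*

*If these hold and $M'$ also satisfies Assumption 2, then $\pi$ is injective outside a null set.*

The proof has three stages. Two overlapping observations determine an isometry from $L^2(\mu)$ into $L^2(\mu')$. A third shows that this isometry preserves triple products and carries the indicators of the values of $T$ to those of $T'$. Since indicators equal their own squares, the isometry must be multiplicative, so it comes from a map between labels. The last stage is in the spirit of multiplicative domain arguments (Choi, 1974).

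**Theorem 7 (Optimality).** *For every $m\ge2$ there are models $M,M'$ with the same finite $\mathcal Z$ and the same $T$ such that $M$ satisfies Assumptions 1 and 2, $M'$ does not refine $M$, and*

$$P^M_{3m-3}=P^{M'}_{3m-3}.$$

*The features and any two observations also have the same joint law in both models. If either assumption is omitted, no set size depending only on $m$ suffices in general.*

To state stability, define

$$\delta(M,M')=\inf\ \mathbb P\big(T(Z_{1:m})\ne T'(Z'_{1:m})\big).$$

The infimum is over laws of $(X,Z,Z')$ that extend both models, and the $m$ triples are independent. Small $\delta$ means that the targets can be matched instance by instance so that nearly all observations agree.

**Theorem 8 (Stability).** *Let $\mathcal Y$ be finite and let $M$ satisfy Assumptions 1 and 2.*

*(A) For every $\eta>0$ there is $L=L(M,\eta)$ such that $\delta(M,M')\le\eta+L\,\Delta(M,M')$ for every model $M'$.*

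*(B) If $\mathcal Z$ is finite, there is $L=L(M)$ such that every model $M'$ admits a measurable $\pi:\mathcal Z'\to\mathcal Z$ with*

$$\mathbb E\sum_{z\in\mathcal Z}\big|p(z\mid X)-\mathbb P(\pi(Z')=z\mid X)\big|+\mathbb P(T'\ne T\circ\pi)\le L\,\Delta(M,M').$$

Take $K=3m-2$ and $M\in\mathcal M$. By Proposition 4 and part (A), $\delta(M,\widehat M_N)\to0$ in probability whenever $\log\mathcal N=o(N)$.

## 5 Realizations of learning from linked observations

### 5.1 Classification via pairwise similarity and triplet comparison

Suppose that there are finitely many classes with linearly independent posteriors. Linked sets of size four for similarity, or seven for triplets, determine the number of classes and the posterior up to a permutation. For triplets the dissimilarity $d$ need not be known, and every comparison it induces is recovered. A particular known $T$ may need smaller sets than these general bounds.

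Suppose that $M\in\mathcal M$ and $\log\mathcal N=O(q\log N)$, as for a Lipschitz family with $q$ bounded parameters. Theorem 8(B) then gives posterior error $O_{\mathbb P}(\sqrt{q\log N/N})$ after merging and renaming the fitted classes. The constant $L$ does not depend on how many classes are fitted.

### 5.2 Regression via difference observation

If both models use $T(z_1,z_2)=z_1-z_2$, Definition 5 forces $\pi(Z')-Z'$ to be constant. Thus, under completeness, the differences among four targets determine the entire conditional distribution up to one additive constant.

### 5.3 Regression via rank observation

A *rank model* has $\mathcal Z=\mathbb R$, $T=[z_1>z_2]$ and an atomless $\mu$. Put

$$U=\mu((-\infty,Z]),\qquad F_x(u)=\mathbb P(U\le u\mid X=x).$$

The variable $U$ is uniform, and the family $(F_x)$ describes $p(Z\mid X)$ up to an increasing transformation. For a second rank model with family $(G_x)$, let

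$$D_{\rm rank}(M,M')=\mathbb E\int_0^1|F_X(u)-G_X(u)|\,du.$$

**Theorem 9 (Four instances suffice and three do not).** *Let $M$ be a rank model satisfying Assumption 1.*

*(A) Every rank model $M'$ with $P_4^{M'}=P_4^M$ has $D_{\rm rank}(M,M')=0$.*

*(B) Suppose also that, on some interval, the $F_x$ have positive derivatives whose logarithms form an equicontinuous family. Then some rank model $M'$ has $P_3^{M'}=P_3^M$ and $D_{\rm rank}(M,M')>0$.*

*All these hypotheses hold for $Z=f(X)+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$, if $f$ is bounded and the law of $f(X)$ has infinite support.*

So, for these Gaussian models, pairs and triples cannot confirm the noise assumption, whereas rankings of four confirm it up to a monotone transformation.

Ranking probabilities are iterated integrals, or signature coefficients, of the path $u\mapsto(F_x(u))_x$ (cf. Chang et al., 2017). Pfeffer et al. (2019) recover paths from third-order signatures within a given finite dictionary. Theorem 9 allows every competing rank model, and then the fourth order is needed.

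Completeness may fail, for example when $X$ takes finitely many values. We measure its failure by

$$\gamma_R(M)=\inf_{\|c\|_{L^2(\nu^2)}\le R}\mathbb E\Big([Z_1>Z_2]-\mathbb E\big[c(X_3,X_4)[Z_1>Z_3][Z_2>Z_4]\,\big|\,Z_1,Z_2\big]\Big)^2.$$

**Theorem 10 (An observable error bound).** *For any two rank models and any $R\ge1$,*

$$D_{\rm rank}(M,M')\le9\,\big(\gamma_R(M)+R^2H_4(M,M')\big)^{1/4}.$$

*The number $\gamma_R(M)$ is determined by $P_4^M$. Under Assumption 1 it tends to zero as $R\to\infty$.*

Rankings of four therefore bound the size of their own equivalence class. If $\gamma_R=O(R^{-b})$ for some $b>0$, the error is $O(H_4^{\,b/(4b+8)})$. One may also take $M$ to be the fitted model and $M'$ the truth, so that $\gamma_R$ depends only on the fit and on $\nu$. We do not claim that the exponent $1/4$ is optimal.

## 6 Conclusions

For complete and separating models, linked sets of size $3m-2$ reduce observational equivalence to renaming and splitting labels. This size is optimal in the worst case, and it is optimal for each complete, locally smooth rank model. Our results assume independent instances and deterministic aggregation. Noisy aggregation, optimal rates for continuous targets, and efficient maximization of the likelihood are not covered.

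## 7 Broader impact

Comparisons sampled repeatedly from one labeled pool already overlap, and a likelihood that treats them as independent ignores the information used here. The same information matters for privacy, because overlapping releases can reveal an individual-level model that disjoint releases leave ambiguous.

# Appendix

## A Proofs

### A.1 Proof of Proposition 3

Let $h$ satisfy the hypothesis of Assumption 2.

For similarity and triplets, condition on all the other targets being equal to a class $z$ with $\mu(z)>0$. Then $\bar T$ reveals $[Z_1=z]$, so $h(z)=0$.

For means, sums, differences, proportions and uncoupled data, $Z_1$ is a function of $T$ and $Z_{2:m}$.

For the maximum, which includes multiple instance learning, the event $Z_1>\max Z_{2:m}$ is visible and reveals $Z_1$. Hence $h$ vanishes a.e., except possibly at the essential infimum of $Z$. The identity $\int h\,d\mu=0$ removes the exception. The minimum is symmetric.

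For ranks, $\int_{(-\infty,z]}h\,d\mu=0$ for all $z$ in a set of full measure. These half-lines generate the Borel sets of that set, so $h=0$. ∎

### A.2 Proof of Proposition 4

Let $p_0$ and $\hat p$ be the true and fitted densities, and put $\ell=\log(\mathcal N/\alpha)$. For an envelope $v$, Markov's inequality bounds the probability that $\prod_i(v/p_0)\ge1$ on the sample by $(\int\sqrt{vp_0})^N$. The envelope of $\hat p$ satisfies this inequality. By a union bound, with probability at least $1-\alpha$ it has $\int\sqrt{vp_0}\ge e^{-\ell/N}\ge1-\ell/N$. Then

$$\|\sqrt v-\sqrt{p_0}\|^2\le\frac{1+2\ell}{N},\qquad\|\sqrt v-\sqrt{\hat p}\|^2\le\int(v-\hat p)\le\frac1N.$$

The triangle inequality finishes the proof. ∎

### A.3 Lemmas for Theorems 6 and 8

Throughout this subsection, $M$ satisfies Assumptions 1 and 2.

An *expression* of arity $j$ assigns to every model a measurable function of $j$ targets, with a bound independent of the model. We write $w$, $w'$ and $w_n$ for its values in $M$, $M'$ and $M_n$. Norms and inner products are those of $L^2(\mu^j)$ in the corresponding model.

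For $1\le j\le m$, a Borel set $B$ and bounded measurable functions $\phi_i$, the expression

$$w(z_{1:j})=\mathbb E\Big[[\bar T(z_{1:j},Z_{j+1:m})\in B]\prod_{i>j}\phi_i(X_i)\Big]$$

is called a *probe*. Let $\mathcal V_j$ be the span of the probes of arity $j$, and put $\mathcal V=\mathcal V_1$. Each $\mathcal V_j$ contains the constant 1. Probes of arity $m$ are indicators. Tensor products of these spaces are algebraic.

**Lemma 11 (Observable quantities).** *Fix $f,g,h\in\mathcal V$ and $v,\tilde v\in\mathcal V_j$, and, if $j<m$, fix $w\in\mathcal V_{j+1}$. Each of*

$$\int fgh\,d\mu,\qquad\langle v,\tilde v\rangle,\qquad\langle w,v\otimes f\rangle,\qquad\mathbb E[v(Z_{1:j})\psi(X_{1:j})]$$

*differs between any two models by $O(\Delta)$. The constant depends only on the expressions and is uniform over $|\psi|\le1$.*

*Proof.* By linearity it suffices to treat probes. Write out each probe using fresh instances. Each quantity becomes the expectation of a fixed bounded function of the features and at most three observations. The numbers of instances are $3m-2$, $2m-j$, $3m-j-1$ and $m$, respectively. ∎

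**Lemma 12 (Density).** *In $M$, the space $\mathcal V$ is dense in $L^2(\mu)$, and $\mathcal V_{j+1}$ lies in the closure of $\mathcal V_j\otimes\mathcal V$ for $j<m$.*

*Proof.* Put $p_\phi(z)=\mathbb E[\phi(X)\mid Z=z]$ for bounded $\phi$. Assumption 1 says that these functions are dense in $L^2(\mu)$.

Suppose that $h\perp\mathcal V$. For each $B$, the function $\int h(z)[\bar T(z,z_{2:m})\in B]\,d\mu(z)$ is orthogonal to every $p_{\phi_2}\otimes\dots\otimes p_{\phi_m}$, so it vanishes. Assumption 2 gives $h=0$.

For $w\in\mathcal V_{j+1}$, the function $\int w(\cdot,z)h(z)\,d\mu(z)$ lies in $\mathcal V_j$ when $h=p_\phi$. It therefore lies in $\overline{\mathcal V_j}$ for all $h\in L^2(\mu)$. Expand $w$ in an orthonormal basis in its last variable and use the density of $\mathcal V$. ∎

Now fix arbitrary models $M_n$ with $\Delta(M,M_n)\to0$, and define the seminorm

$$\|w\|_*=\|w\|+\limsup_n\|w_n\|.$$

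Call an expression of arity $j$ *rigid* if it lies in the $\|\cdot\|_*$-closure of $\mathcal V^{\otimes j}$. Rigid expressions form a closed linear space, and their tensor products are rigid. By Lemma 11 and approximation, $\langle v_n,w_n\rangle\to\langle v,w\rangle$ for rigid $v,w$.

We use the following **criterion**. Let $\mathcal G$ be a linear space of rigid expressions. Suppose that

- $\|w_n\|\to\|w\|$;
- $\langle w_n,g_n\rangle\to\langle w,g\rangle$ for all $g\in\mathcal G$;
- $\inf_{g\in\mathcal G}\|w-g\|=0$ in $M$.

Then $w$ is rigid, because expanding the square gives $\|w-g\|_*=2\|w-g\|$.

**Lemma 13 (Rigidity).** *Every probe is rigid, and so is every pointwise product of elements of $\mathcal V$.*

*Proof.* **Step 1: probes.** The space $\mathcal V_1$ is rigid by definition. If $\mathcal V_j$ is rigid, apply the criterion to $w\in\mathcal V_{j+1}$ with $\mathcal G=\mathcal V_j\otimes\mathcal V$. Lemmas 11 and 12 supply its hypotheses.

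**Step 2: multiplication by an indicator.** Let $W$ be a probe of arity $m$. For $F,G\in\mathcal V^{\otimes m}$,

$$\langle W_n,F_nG_n\rangle\to\langle W,FG\rangle.\tag{1}$$

Indeed, if $W$ is replaced by an element of $\mathcal V^{\otimes m}$, the inner product is a polynomial in the triple products of Lemma 11. Since $W$ is rigid and $F_nG_n$ is uniformly bounded, (1) follows.

As $W_n^2=W_n$, the case $F=G$ gives $\|W_nG_n\|\to\|WG\|$. The general case gives $\langle W_nG_n,F_n\rangle\to\langle WG,F\rangle$. The space $\mathcal V^{\otimes m}$ is dense in $M$, so the criterion shows that $WG$ is rigid.

**Step 3: products.** For bounded $\phi_i$, define

$$(\Pi w)(z)=\mathbb E\Big[w(Z_{1:m-1},z)\prod_{i<m}\phi_i(X_i)\Big].$$

This operator is bounded on $L^2$, uniformly over models. In $M_n$ it sends $f_1\otimes\dots\otimes f_m\in\mathcal V^{\otimes m}$ to a scalar multiple of $f_{m,n}$. By Lemma 11, the scalar converges to its value in $M$. Hence $\Pi$ preserves rigidity.

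Every unary probe $f$ has the form $\Pi W$, since reordering the arguments only permutes the entries of $\bar T$. For $g\in\mathcal V$, take $G=1\otimes\dots\otimes1\otimes g$. Then $fg=\Pi(WG)$ is rigid. Multiplication by $g$ is continuous for $\|\cdot\|_*$, so it preserves rigid unary expressions. Induction handles longer products. ∎

### A.4 Proof of Theorem 6

The implications (D) ⇒ (C) ⇒ (B) ⇒ (A) are immediate. Assume (A), and take $M_n=M'$ for all $n$.

By Lemmas 11 and 12, the map $f\mapsto f'$ on $\mathcal V$ defines a linear isometry $A:L^2(\mu)\to L^2(\mu')$ with $A1=1$. A rigid expression of arity $j$ satisfies $w'=A^{\otimes j}w$. Lemma 13 therefore gives

$$A(fg)=Af\cdot Ag\qquad(f,g\in\mathcal V).$$

Taking limits in $L^2$ extends this identity to $f\in\mathcal V$ and $g\in L^2$. For bounded $g$, taking limits in $L^1$ then extends it to all $f\in L^2$.

In particular, $A$ sends indicators to indicators. The resulting map on sets preserves measure, complements, intersections and increasing unions. A $\sigma$-homomorphism from the Borel sets of a nonempty standard Borel space to a measure algebra is induced by a measurable point map (Kechris, 1995, Theorem 15.9). Thus $Af=f\circ\pi$ for a measure-preserving $\pi:\mathcal Z'\to\mathcal Z$.

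Rigidity of the probes of arity $m$ gives $[T'\in B]=[T\circ\pi\in B]$ a.e. A countable separating family of sets $B$ yields $T'=T\circ\pi$ a.e. Lemma 11 gives

$$\mathbb E[\phi(X)f(Z)]=\mathbb E[\phi(X)f(\pi(Z'))]$$

for $f\in\mathcal V$, and hence for $f\in L^2(\mu)$. This proves (D).

Finally, suppose that $M'$ is separating. Any $h\in L^2(\mu')$ with $\mathbb E[h(Z')\mid\pi(Z')]=0$ satisfies the hypothesis of Assumption 2, so it vanishes. Hence $Z'$ is a.s. a function of $\pi(Z')$. ∎

### A.5 Proof of Theorem 7

Let $\mathcal Z$ consist of eight *items* $z\in\{-1,1\}^3$ and three *keys* $1,2,3$. An item has type 0, and key $k$ has type $k$. The function $T$ reports the types of its arguments. If its first argument is an item $z$ and all the others equal key $k$, it also reports the coordinate $z^{(k)}$.

Let $\mathcal Z_0$ consist of the keys and the four items with $z^{(1)}z^{(2)}z^{(3)}=1$. Take $X$ uniform on $\mathcal Z_0$, and set

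$$p(z\mid x)=\tfrac12[z=x]+\tfrac1{14}[z\in\mathcal Z_0].$$

This matrix is invertible on $\mathcal Z_0$, so $M$ is complete.

To check separation, condition on $Z_{2:m}=(k,\dots,k)$ for each key $k$. It follows that $h$ vanishes on the keys and is orthogonal to $1,z^{(1)},z^{(2)},z^{(3)}$ on the four items. These four functions form a basis there, so $h=0$.

Define $M'$ by leaving the keys unchanged and setting, for items,

$$p'(z\mid x)=p(z\mid x)-\tfrac1{14}z^{(1)}z^{(2)}z^{(3)}.$$

This is a probability distribution. It preserves the joint conditional law of the type and any two coordinates.

Reading all three coordinates of an item requires three observations and $m-1$ copies of each key, hence $3m-2$ instances. Conditioning on the features and the types therefore proves both asserted equalities of laws. With $3m-2$ instances, an item of product $-1$ is seen with positive probability under $M'$ and never under $M$. So $M'$ is not a refinement.

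To see that separation is needed, use items in $\{-1,1\}^n$, $n$ keys and $\mathcal Z_0=\mathcal Z$. Replace $1/14$ by $1/(2|\mathcal Z|)$ and perturb by the product of all coordinates. The true model is complete, and the laws first differ at $K=n(m-1)+1$.

To see that completeness is needed, take $X$ constant and use similarity on $K+1$ classes with distinct positive probabilities $p_i$. The law $P_K^M$ depends only on their first $K$ power sums. A small change in the constant term of $\prod_i(t-p_i)$ preserves those sums and changes the set of roots, which remain positive. ∎

### A.6 Proof of Theorem 8

**Part (A).** Since $\delta\le1$, it suffices to show that $\Delta(M,M_n)\to0$ implies $\delta(M,M_n)\to0$.

Fix $\eta>0$. Approximation by unions of rectangles gives a measurable $c:\mathcal Z\to\{1,\dots,r\}$ and a function $t:\{1,\dots,r\}^m\to\mathcal Y$ with $\mathbb P(T\ne t\circ c)\le\eta$. For $0<\epsilon<1$, choose $e_1,\dots,e_r\in\mathcal V$ with

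$$\sum_i\|e_i-[c=i]\|^2\le\epsilon^2.$$

Let $c_n(z)$ index a standard basis vector nearest to $(e_{i,n}(z))_i$. By Lemma 13, all joint moments of these bounded functions converge, so their joint laws converge weakly. Squared distance to the set of basis vectors is continuous. Hence

$$\limsup_n\sum_i\|e_{i,n}-[c_n=i]\|^2\le\epsilon^2.\tag{2}$$

Below, constants depend only on $r$, $m$ and $|\mathcal Y|$. Put

$$W_y=[T=y],\qquad G_y=\sum_{t(i_{1:m})=y}e_{i_1}\otimes\dots\otimes e_{i_m}.$$

Rigidity gives $\|W_{y,n}-G_{y,n}\|\to\|W_y-G_y\|$. In $M$, the function $G_y$ is within $O(\epsilon)$ of $[t\circ c=y]$. By (2), the corresponding statement holds in $M_n$ for large $n$. Summing squared distances over $y$ gives

$$\limsup_n\mathbb P(T_n\ne t\circ c_n)\le\eta+O(\epsilon).$$

By (2) and the last quantity in Lemma 11, the conditional laws of $c$ and $c_n$ given $X$ have expected total variation distance $O(\epsilon)$ for large $n$. Couple them maximally given $X$, and then draw the targets from their conditional laws. This yields $\limsup_n\delta(M,M_n)\le2\eta+O(\epsilon)$. Let $\epsilon\to0$ and then $\eta\to0$.

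**Part (B).** Discard classes of probability zero. All constants now depend only on $M$, and we may assume that $\Delta=\Delta(M,M')$ is small.

By Lemma 12, choose $e_i\in\mathcal V$ equal in $M$ to the indicator of class $i$. Define the last one as $1$ minus the others, so that $\sum_ie_i=1$ in every model.

*Step 1: expansion of probes.* In finite dimension, every function on $\mathcal Z$ is some $p_\phi$. So for $w\in\mathcal V_{j+1}$ there are $v_i\in\mathcal V_j$ with $v_i=w(\cdot,i)$ in $M$. The expression $r=w-\sum_iv_i\otimes e_i$ vanishes in $M$. Expanding and using Lemma 11 gives

$$\|r'\|^2=O(\Delta),\qquad\langle r',v'\otimes f'\rangle=O(\Delta)\tag{3}$$

for fixed $v\in\mathcal V_j$ and $f\in\mathcal V$. Similarly, $\|f'-\sum_if(i)e_i'\|^2=O(\Delta)$ for $f\in\mathcal V$. By induction on $j$, every fixed $w\in\mathcal V_j$ satisfies

$$\Big\|w'-\sum_{i_{1:j}}w(i_{1:j})\,e'_{i_1}\otimes\dots\otimes e'_{i_j}\Big\|=O(\sqrt\Delta).\tag{4}$$

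*Step 2: the $e_k'$ are nearly indicators.* Put $\beta=\max_k\|(e_k')^2-e_k'\|$. Take a probe $W$ of arity $m$, with $v_i$ and $r$ as in Step 1. Since $W'$ is an indicator,

$$\|W'\cdot(1\otimes e'_k)-v'_k\otimes e'_k\|^2=\langle W',(1-2v'_k)\otimes(e'_k)^2\rangle+\|v'_k\|^2\|e'_k\|^2.$$

On the right, replace $W'$ by $\sum_iv_i'\otimes e_i'$. The result is a polynomial in the quantities of Lemma 11 that vanishes in $M$, so it is $O(\Delta)$. By (3), the replacement error is

$$\langle r',(1-2v'_k)\otimes e'_k\rangle+\langle r',(1-2v'_k)\otimes((e'_k)^2-e'_k)\rangle=O(\Delta+\beta\sqrt\Delta).$$

Apply $\Pi$, and let $f=\Pi W$. By Lemma 11, $\Pi(v_k'\otimes e_k')=(f(k)+O(\Delta))e_k'$. Hence

$$\|f'e'_k-f(k)e'_k\|^2=O(\Delta+\beta\sqrt\Delta).$$

This holds for each unary probe, and therefore for $f=e_k$. So $\beta^2=O(\Delta+\beta\sqrt\Delta)$, which gives $\beta=O(\sqrt\Delta)$.

*Step 3: rounding.* A real number $a$ is within $2|a^2-a|$ of $\{0,1\}$. Consequently, a bounded vector with $\sum_ia_i=1$ is within $O(\max_i|a_i^2-a_i|)$ of a standard basis vector. Let $\pi(z')$ index a basis vector nearest to $(e_i'(z'))_i$. Then

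$$\|e_i'-[\pi=i]\|=O(\sqrt\Delta).\tag{5}$$

Equations (4) and (5) give $\|[T'=y]-[T\circ\pi=y]\|^2=O(\Delta)$ for each $y$. Thus $\mathbb P(T'\ne T\circ\pi)=O(\Delta)$.

*Step 4: the posterior.* Let $M''$ have target $\pi(Z')$ and aggregate function $T$. Step 3 gives $\Delta(M',M'')=O(\Delta)$, hence $\Delta(M,M'')=O(\Delta)$. It also gives $\|e_i'-e_i''\circ\pi\|=O(\sqrt\Delta)$.

By (5) and Lemma 11, $\mu''(k)=\mu(k)+O(\sqrt\Delta)$ is bounded below. Therefore $e_i''(k)=[i=k]+O(\sqrt\Delta)$. For $i\ne k$, Lemma 11 now gives

$$O(\Delta)=\sum_l\mu''(l)\,e_k''(l)^2e_i''(l)=\mu''(k)\,e_i''(k)+O(\Delta).$$

Together with $\sum_ie_i''=1$, this improves the estimate to $e_i''(k)=[i=k]+O(\Delta)$. Finally, Lemma 11 gives

$$\mathbb E\big|\mathbb E[e_i''(\pi(Z'))\mid X]-p(i\mid X)\big|=O(\Delta),$$

and the claim follows. ∎

### A.7 Proof of Theorem 9

**Part (A).** By Proposition 3 and Theorem 6, $M'$ refines $M$. Since $U_1=\mathbb P(Z_1>Z_2\mid Z_1)$, the pairs $(X,U)$ and $(X,U')$ have the same law.

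**Part (B).** We deform the distribution functions by retracing a path. Retracing preserves iterated integrals (Hambly and Lyons, 2010), and a linear correction will preserve monotonicity.

Let $\zeta(u)$ equal $3u$, $2-3u$ and $3u-2$ on the successive thirds of $[0,1]$. It fixes both endpoints and preserves Lebesgue measure. Let $\mathcal R$ be the space of Lipschitz functions $\rho$ with

$$\int_0^1u\,(\rho\circ\zeta-\rho)\,du=0.$$

It contains the constants. It does not contain the function $u$, because $\int u(\zeta-u)\,du=-\frac12\int(\zeta-u)^2du\ne0$. Thus every Lipschitz $f$ is uniquely $\theta u+\rho$ with $\rho\in\mathcal R$. Define

$$Af=\theta u+\rho\circ\zeta.$$

The operator $A$ is linear, preserves endpoint values and fixes affine functions. It satisfies $\operatorname{Lip}(Af)\le L_0\operatorname{Lip}(f)$ for an absolute constant $L_0$. It fixes no other functions, since $\operatorname{Lip}(\rho\circ\zeta)=3\operatorname{Lip}(\rho)$.

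We claim that

$$\int_0^1Af\cdot Ag\,d(Ah)=\int_0^1fg\,dh.\tag{6}$$

By linearity, assume that each of $f,g,h$ is either $u$ or a member of $\mathcal R$. Write $fg=u^jk$, where $k$ is a product of $2-j$ members of $\mathcal R$.

- If $h=u$, we need $\int u^j(k\circ\zeta)\,du=\int u^jk\,du$. For $j=0$ this is measure preservation. For $j=1$ it is the definition of $\mathcal R$. For $j=2$ we have $k=1$.
- If $h\in\mathcal R$, put $\Phi(t)=\int_0^tk\,dh$. We need $\int u^jd(\Phi\circ\zeta)=\int u^jd\Phi$. For $j=0$ this follows from the endpoints. Otherwise integrate by parts. The case $j=1$ is then measure preservation, and for $j=2$ we have $\Phi=h-h(0)\in\mathcal R$.

This proves (6).

By equicontinuity, choose an interval $I=[a,b]$ inside the given one on which every $dF_x/du$ differs from its value $s_x$ at $a$ by at most $s_x/(2L_0)$. Obtain $G_x$ by applying the rescaled operator $A$ to $F_x$ on $I$, leaving $F_x$ unchanged elsewhere. Subtracting an affine function of slope $s_x$ shows that $dG_x/du\ge s_x/2$ a.e. on $I$. Hence $G_x$ is a distribution function. By linearity $\mathbb E\,G_X(u)=u$, so the $G_x$ define a rank model with a uniform target.

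The probabilities of three-way rankings are

$$\mathbb P(Z_1<Z_2<Z_3\mid x_{1:3})=\int F_{x_1}(u-)\,(1-F_{x_3}(u))\,dF_{x_2}(u).$$

By (6), they are unchanged. If $G_x=F_x$ for a.e. $x$, then almost every $F_x$ is affine on $I$. Any bounded $h$ supported in $I$ with $\int h\,du=0$ would then satisfy $\mathbb E[h(U)\mid X]=0$, contradicting completeness. So $D_{\rm rank}>0$.

**The Gaussian model.** Let $\varphi_\sigma$ be the noise density and $p_Z$ the density of $Z$. At $u=\mu((-\infty,z])$, we have $dF_x/du=\varphi_\sigma(z-f(x))/p_Z(z)$. Since $f$ is bounded, the logarithms are equicontinuous on compact subintervals of $(0,1)$.

Also $p_Z(z)\ge c_1e^{-z^2/(2\sigma^2)-c_2|z|}$ for positive constants $c_1,c_2$. For $h\in L^2(\mu)$, Cauchy–Schwarz therefore shows that

$$\Psi(t)=\int h(z)e^{-z^2/(2\sigma^2)}e^{tz/\sigma^2}\,dz$$

is entire. If $\mathbb E[h(Z)\mid X]=0$, then $\Psi$ vanishes on the support of $f(X)$, which has an accumulation point. So $\Psi\equiv0$, and uniqueness of the Fourier transform gives $h=0$. ∎

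### A.8 Proof of Theorem 10

Work in $L^2[0,1]$. Write $H=H_4(M,M')$, and let $\|\cdot\|_2$ denote the Hilbert–Schmidt norm of an operator. The operator $Jf(u)=\int_0^uf$ has kernel $[u_1>u_2]$. It satisfies $\|J\|_2^2=1/2$ and $J+J^*=1\otimes1$.

On $\mathbb R\oplus L^2(\nu)$, define

$$\mathbf F(a,\phi)=a+\mathbb E[\phi(X)F_X],\qquad\mathbf G(a,\phi)=a+\mathbb E[\phi(X)G_X].$$

Both have norm at most 1 on the summand $L^2(\nu)$. Regard a kernel $c$ with $\|c\|_2\le R$ as an operator on that summand, extended by zero.

*Step 1: $\gamma_R$ is observable.* The quantity minimized in $\gamma_R(M)$ is

$$g^2:=\|J-\mathbf Fc\mathbf F^*\|_2^2=\tfrac12-2\,\mathbb E\big[c(X_3,X_4)[Z_1>Z_2][Z_1>Z_3][Z_2>Z_4]\big]+\operatorname{tr}(c^*\Gamma c\Gamma),$$

where $\Gamma$ has kernel $\mathbb P(Z_3>\max(Z_1,Z_2)\mid x_1,x_2)$. This depends only on $P_4^M$.

Under completeness, the functions $\mathbf F(0,\phi)=J\,\mathbb E[\phi(X)\mid U=\cdot\,]$ are dense, because $J$ has dense range. Hence $\gamma_R\to0$.

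For any ranking event, the conditional probabilities given the features differ between the two models by at most $H$ in $L^2$. Put $s=\sqrt{2H}$ and $g'=\|J-\mathbf Gc\mathbf G^*\|_2$. It follows that

$$(g')^2\le g^2+2RH+2R^2H\le g^2+2R^2s^2,\qquad\|\mathbf F^*\mathbf F-\mathbf G^*\mathbf G\|\le s^2.$$

*Step 2: an operator that nearly commutes with $J$.* Take polar decompositions $\mathbf F=V|\mathbf F|$ and $\mathbf G=V'|\mathbf G|$. Operator monotonicity of the square root gives $\||\mathbf F|-|\mathbf G|\|\le s$. The contraction $Q=V'V^*$ therefore satisfies

$$\|Q\mathbf F-\mathbf G\|\le s,\qquad\|Q^*\mathbf G-\mathbf F\|\le s,\qquad\|Q1-1\|\le s.$$

Consequently,

$$\|QJ-\mathbf Gc\mathbf F^*\|_2\le g+Rs,\qquad\|JQ-\mathbf Gc\mathbf F^*\|_2\le g'+Rs.$$

Put $D=Q-\mathrm{Id}$ and $B=DJ^*+JD$. Then $B=(D1)\otimes1+JQ-QJ$, so

$$\|B\|_2\le2g+(3+\sqrt2)Rs.$$

*Step 3: inversion.* Let $\tau_r$ be translation to the right by $r$ on $L^2[0,1]$, padded with zeros. Then $\tau_r=0$ for $r\ge1$ and $J=\int_0^\infty\tau_r\,dr$. Splitting a double integral along its diagonal gives

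$$JDJ^*=\iint\tau_aD\tau_b^*\,da\,db=\int_0^1\tau_rB\tau_r^*\,dr.$$

Thus $\|JDJ^*\|_2\le\|B\|_2$. Since $1-F_x=\mathbb E[\mathbf 1_{[0,U)}\mid X=x]$ and $U$ is uniform, Jensen's inequality gives

$$\mathbb E\|JD(1-F_X)\|^2\le\int_0^1\|JD\mathbf 1_{[0,u)}\|^2du=\|JDJ^*\|_2^2.$$

The map $\iota\phi=(\mathbb E\phi,-\phi)$ has norm at most $\sqrt2$, so

$$\mathbb E\big\|J\big((1-G_X)-Q(1-F_X)\big)\big\|^2=\|J(\mathbf G-Q\mathbf F)\iota\|_2^2\le s^2.$$

Combining these bounds,

$$\big(\mathbb E\|J(F_X-G_X)\|^2\big)^{1/2}\le2g+(4+\sqrt2)Rs\le9\sqrt{g^2+R^2H}.\tag{7}$$

*Step 4: interpolation.* The function $k=F_x-G_x$ vanishes outside $[0,1]$ and has total variation at most 2. For $t>0$, its average over $[u-t,u]$ is within $t$ of $k$ in $L^1[0,1]$. That average equals $(Jk(u)-Jk(u-t))/t$, where $Jk=0$ at negative arguments. Hence

$$\int_0^1|k|\,du\le\inf_{t>0}\Big(t+\frac{2\|Jk\|}{t}\Big)=\sqrt{8\|Jk\|}.$$

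Taking expectations and using (7) gives $D_{\rm rank}\le\sqrt{72}\,(g^2+R^2H)^{1/4}$. The infimum over $c$ completes the proof. ∎
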